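# A Computational Limit on the Robustness of Wald-Type Tests for Varying-Dimensional Generalized Linear Models, under the Bipartite Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Wald-type procedure reports one estimator and one covariance matrix, from which any linear hypothesis can be tested. We ask how many outliers such a procedure can tolerate if it must run in polynomial time. We consider smooth generalized linear models with sub-Gaussian covariates, $p=\lceil n^\gamma\rceil$ parameters and a fraction $\eta=\epsilon n^{-\kappa}$ of arbitrary outliers, where $0<\gamma<1$ and $1/2\le\kappa<1$. Assuming the bipartite planted clique conjecture, every polynomial-time estimator with norm at most $n$ has maximum bias at least $\eta p^{1/4}n^{-\delta}$, for every $\delta>0$. Under the same conjecture, every polynomial-time Wald-type procedure with the usual rates on clean data has worst-case level tending to one if $\kappa<1/2+\gamma/4$. This threshold is sharp for $\gamma\le2/3$: above it, we construct a polynomial-time procedure whose asymptotic level and local power are unaffected by the outliers. With unrestricted computation, $\kappa>\max(1/2,\gamma)$ suffices. The same reduction gives a conditional answer to a question of Iverson, Kamath, Mouzakis and Smith on the empirical sensitivity of Gaussian mean estimators.

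**Keywords:** contamination; generalized linear model; maximum bias; planted clique; statistical-computational gap; Wald-type test

## 1. Introduction

Robust inference for the generalized linear model (GLM) is well understood when the number $p$ of parameters is fixed. A single estimator with bounded influence function yields Wald-type tests of all linear hypotheses, and their level and power are stable when a fraction $\epsilon/\sqrt n$ of the data is contaminated [1–4]. Zhang et al. [5] introduced the robust-BD Wald-type test for diverging $p$. Guo and Zhang [6] derived its level and power under contamination when $p^6/n\to0$, subject to a moment restriction on the contaminating distribution. Their work raises the question of whether any practicable Wald-type procedure withstands *arbitrary* outliers as $p$ grows.

The theory of high-dimensional robust estimation does not answer this question. For a Gaussian mean with a fraction $\eta$ of outliers, the minimax Euclidean error is of order $\sqrt{p/n}+\eta$ [7], and polynomial-time estimators attain it up to logarithms [8]. A bias far larger than the standard error $n^{-1/2}$ of a contrast is invisible in this rate. Computational barriers are known for other robust problems, including estimation under total variation contamination [9], sparse estimation [9,10] and confidence sets that adapt to an unknown $\eta$ [11].

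Two recent papers are closest to this one. Chen et al. [12] recover the uncontaminated sample mean with error about $\eta+\sqrt{\eta p/n}$ in exponential time and $\eta+\sqrt\eta\,(p/n)^{1/4}$ in polynomial time, and give low-degree evidence for the gap. Iverson et al. [13] show that outliers can move every rate-optimal estimator by the first of these amounts. They note that the computational bound of [12] concerns only the sample mean, and leave open whether the second rate is necessary for general polynomial-time estimators.

This paper treats all polynomial-time estimators, with $p=\lceil n^\gamma\rceil$ and $\eta=\epsilon n^{-\kappa}$. The lower bounds assume the bipartite planted clique conjecture of [10]. The upper bounds assume no conjecture.

- Theorem 1 shows that, for $1/2\le\kappa<1$, every polynomial-time estimator with norm at most $n$ has maximum bias at least $\eta p^{1/4}n^{-o(1)}$. No further restriction is placed on its variance.
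- Theorem 2 shows that, for $1/2\le\kappa<1/2+\gamma/4$, every polynomial-time Wald-type procedure with the usual rates on clean data has worst-case level tending to one. This includes the classical scale $\epsilon/\sqrt n$, however small $\epsilon$ is.
- Theorem 3 constructs a polynomial-time procedure that attains this threshold for $\gamma\le2/3$, and an exponential-time procedure that goes beyond it for $\gamma<2/3$.
- Theorem 4 shows that the polynomial-time rate in the question of [13] is necessary, up to $n^{o(1)}$, for $0<\kappa\le1/2$.

The lower bounds rest on one principle. If the outliers cannot be detected in polynomial time, then the expectation of any polynomial-time statistic is nearly a polynomial of bounded degree in their displacement. For an infinitesimal displacement, an estimator cannot distinguish moving a few observations from moving the parameter. A polynomial of bounded degree cannot flatten after such a start, so the bias persists up to the detection limit. That limit is a displacement of order $p^{1/4}$, where inner products between outliers reach the noise level $\sqrt p$.

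Several ingredients come from earlier work. Nagda and Raghavendra [14] used a noise operator to show that efficient distinguishers for planted clique behave like low-degree polynomials, and Lemma A1 adapts that idea to means of vector-valued statistics. The passage from bicliques to centered Gaussian mixtures follows [10,15]. The calculation in Lemma A4 is of the kind surveyed in [16]. The procedure of Theorem 3 uses inner-product screening, as in robust mean testing [17], and Taylor corrections built from independent subsamples [18].

Section 2 reviews the setting and states the conjecture. Section 3 gives the results for Wald-type procedures, and Section 4 treats empirical sensitivity. Conditions and proofs are in Appendix A, and Appendix B lists the main symbols.

Throughout, $C$ and $c$ are positive constants that do not depend on $n$, and $L=(\log n)^2$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$.

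## 2. Review of Wald-Type Inference under Contamination

Let $X\in\mathbb R^p$ have an unknown law $Q$. Given $X$, let $Y$ have density $f_t$ with $t=X^T\beta$. Denote the joint law by $P_{Q,\beta}$. We observe $n$ independent draws from

$$K=(1-\eta_n)P_{Q,\beta}+\eta_nJ,\qquad \eta_n=\epsilon n^{-\kappa},\qquad p=\lceil n^\gamma\rceil. \tag{1}$$

Here $J$ is arbitrary, while $\epsilon>0$, $0<\gamma<1$ and $1/2\le\kappa<1$ are fixed. The contamination in [6] has $\kappa=1/2$.

Let $\mathcal K_n$ be the set of pairs $(\beta,K)$ in Equation (1) with $\|\beta\|\le1$ and $Q$ sub-Gaussian and nondegenerate, as specified in Condition A1. Let $\mathcal K_n^{\pm}$ be the subset in which $Q$ is uniform on $\{-1,1\}^p$ and the covariates of the outliers also lie in $\{-1,1\}^p$. For this $Q$ we abbreviate $P_{Q,\beta}$ to $P_\beta$. Conditions A2 and A3 on $f_t$ hold for logistic, probit and Poisson regression, and for Gaussian regression with known variance.

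A *Wald-type procedure* consists of an estimator $\hat\beta$ and a positive semidefinite matrix $\hat V$, both computed without reference to a hypothesis. For a unit vector $a$, it tests $H_0:a^T\beta=g_0$ by

$$W_n=\frac{n(a^T\hat\beta-g_0)^2}{a^T\hat Va}, \tag{2}$$

where a positive number divided by zero is infinite. At nominal level $\alpha_0\in(0,1)$, it rejects when $W_n$ exceeds the quantile $\chi^2_{1,1-\alpha_0}$. Its worst-case level $\alpha_n(\mathcal K_n)$ is the supremum of the rejection probability over $(\beta,K)\in\mathcal K_n$ and unit vectors $a$, with $g_0=a^T\beta$. We also define

$$\mathrm{Bias}(\mathcal K_n)=\sup_{(\beta,K)\in\mathcal K_n}\|E_K\hat\beta-\beta\|,\qquad 
\mathrm{Risk}(\mathcal K_n)=\sup_{(\beta,K)\in\mathcal K_n}\ \sup_{\|a\|=1}\big[E_K\{a^T(\hat\beta-\beta)\}^2\big]^{1/2}.$$

Clearly $\mathrm{Bias}(\mathcal K_n^\pm)\le\mathrm{Bias}(\mathcal K_n)\le\mathrm{Risk}(\mathcal K_n)$.

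The classical approach is to bound the influence function. If an influence function IF has nonsingular covariance matrix $V$, however, then [1]

$$\sup_{z,a}\frac{\{a^T\mathrm{IF}(z)\}^2}{a^TVa}\ \ge\ E\big(\mathrm{IF}^TV^{-1}\mathrm{IF}\big)=p. \tag{3}$$

The first-order approximation therefore predicts a loss of level with about $\sqrt{n/p}$ outliers.

The same trace calculation delimits the scope of [6]. Its Corollaries 1(ii) and 2(ii) assume conditions that make the score vector bounded. Its Condition A8 requires the covariance of that vector to have trace at least $cp$. These assumptions cannot hold together when $p\to\infty$. Theorems 1 and 2 of [6] avoid this conflict by restricting $J$.

Algorithms in this paper may be randomized. They use real arithmetic, can sample from the standard normal law and from $f_0$, and can evaluate the known functions of the model. The *biclique problem* with sizes $(k,\ell)$ is to distinguish two random $n\times p$ matrices. The first has independent uniform signs. The second is obtained from the first by setting a uniformly chosen $k\times\ell$ submatrix equal to $+1$.

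**Conjecture BPC.** *Let $p=\lceil n^\gamma\rceil$, $\delta>0$, $k_n\le n^{1/2-\delta}$ and $\ell_n\le p^{1/2}n^{-\delta}$. No polynomial-time test for the biclique problem with sizes $(k_n,\ell_n)$ has both error probabilities tending to zero along a subsequence.*

This is the form of the bipartite planted clique conjecture ([10], Conjecture 2.3) that we use. It excludes only tests whose errors vanish, and only for sizes polynomially below the conjectured threshold.

## 3. Robustness Properties of Polynomial-Time Wald-Type Procedures

The lower bounds are proved on $\mathcal K_n^\pm$. Thus they hold even when the design distribution is known and all covariates, including those of the outliers, are bounded.

### 3.1. Maximum Bias under Contamination

**Theorem 1.** *Assume Condition A2 and Conjecture BPC. Let $\hat\beta$ be a polynomial-time estimator with $\|\hat\beta\|\le n$. For every $\delta>0$ and all large $n$,*

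$$\mathrm{Bias}(\mathcal K_n^\pm)\ \ge\ n^{-\delta}\,\eta_n\,p^{1/4}.$$

The parameter lies in the unit ball, so the restriction $\|\hat\beta\|\le n$ still permits a very large variance. The bound therefore cannot be evaded by a polynomial-time bias correction that stays within this range.

### 3.2. Asymptotic Level under Contamination

A large bias could be caused by rare events, which would not affect the level of a test. The next result concerns the level itself.

**Theorem 2.** *Assume Condition A2 and Conjecture BPC. Let $(\hat\beta,\hat V)$ be a polynomial-time Wald-type procedure such that*

$$n\|\hat\beta\|^2+\operatorname{tr}\hat V=O_P(p)\quad\text{for uncontaminated data from }P_0. \tag{4}$$

*If $\kappa<1/2+\gamma/4$, then $\alpha_n(\mathcal K_n^\pm)\to1$ for every nominal level $\alpha_0$.*

Equation (4) asks only for the usual rates, at one uncontaminated distribution. The procedure need not be asymptotically linear, and it may enlarge $\hat V$ whenever it suspects outliers. The theorem does use the fact that $(\hat\beta,\hat V)$ is computed without knowledge of $a$. It does not restrict statistics designed for one prespecified contrast.

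### 3.3. A Procedure with Stable Asymptotic Level and Power

Write $Y^*=I(Y>y_0)$ and $\pi(t)=P(Y>y_0\mid X^T\beta=t)$, with $y_0$ as in Condition A3. Put

$$m=\lceil2n\eta_n\rceil,\qquad r=(p/n)^{1/4},\qquad q=\lceil5/(1-\gamma)\rceil.$$

Split the sample into folds of equal size $N$. The number of folds used below depends only on $q$, so $N\asymp n$. Screen each fold separately by one of two rules, where $X_U$ denotes the matrix with rows $x_i^T$, $i\in U$.

- *Pairwise screen.* Delete each point with $\|x_i\|^2>Lp$. While two remaining points satisfy $|x_i^Tx_j|>L\sqrt p$, delete both.
- *Exhaustive screen.* Retain a largest subset in which every set $U$ of at most $2m$ points satisfies $\|X_U\|^2\le L(p+m)$.

Let $\hat E$ denote $N^{-1}$ times the sum over the retained points of a fold.

*Step 1.* On the first fold, let $\hat\Psi(b)=\hat E[X\{\pi(X^Tb)-Y^*\}]$. Find $b_0$ in the unit ball such that $(b_0-b)^T\hat\Psi(b_0)\le1/n$ for all $\|b\|\le1$. Since $\hat\Psi$ is the gradient of a convex function with polynomially bounded curvature, the Frank–Wolfe algorithm does this in polynomial time [19].

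*Step 2.* On the second fold, compute

$$\hat H=\hat E[\pi'(X^Tb_0)XX^T],\qquad\hat\Omega=\hat E[\pi(X^Tb_0)\{1-\pi(X^Tb_0)\}XX^T].$$

*Step 3.* The correction of depth $0$ is $\xi=0$. To obtain a correction of depth $j+1$, compute corrections $\xi_1,\dots,\xi_q$ of depth $j$ on disjoint groups of unused folds. Let $h$ be the truncation to $[-2,2]$ of

$$Y^*-\sum_{l=0}^q\frac{\pi^{(l)}(X^Tb_0)}{l!}\prod_{i=1}^lX^T\xi_i. \tag{5}$$

On one further fold, set $\xi=\xi_1+\hat H^{-1}\hat E[Xh]$. Replace $\xi$ by $0$ if $\|\xi\|>r$.

*Step 4.* Take a correction $\xi$ of depth $q+1$, and report

$$\hat\beta=b_0+\xi,\qquad \hat V=(n/N)\hat H^{-1}\hat\Omega\hat H^{-1}.$$

If $\hat H$ is singular, report $(b_0,I_p)$.

**Theorem 3.** *Assume Conditions A1 and A3. Define*

$$b_n=(\log n)\times\begin{cases}\sqrt{\eta_np/n}+\eta_np^{1/4}&\text{for the pairwise screen},\\ \sqrt{\eta_np/n}+\eta_n&\text{for the exhaustive screen}.\end{cases}$$

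*With the pairwise screen, the procedure runs in polynomial time. With either screen, $\|\hat\beta\|\le2$ and the following hold.*

*(i) $\mathrm{Risk}(\mathcal K_n)\le C(n^{-1/2}+b_n)$.*

*(ii) Suppose $\sqrt n\,b_n\to0$. There are matrices $V=V_n(Q,\beta)$, with eigenvalues in $[c,C]$, such that*

$$\sup_x\Big|P_K(W_n\le x)-P\big\{\chi_1^2(u^2/a^TVa)\le x\big\}\Big|\to0,\qquad u=\sqrt n(a^T\beta-g_0).$$

*Here $\chi^2_1(\cdot)$ is the noncentral chi-squared variable. The convergence is uniform over $\mathcal K_n$, unit vectors $a$ and bounded $u$.*

In part (ii), neither the asymptotic level nor the local power depends on $J$. The sample splitting costs a constant factor in variance, which we have not tried to optimize.

**Corollary 1.** *Assume Conditions A1–A3 and Conjecture BPC.*

*(i) Let $\kappa=1/2$. Every polynomial-time estimator with norm at most $n$ has $\sqrt n\,\mathrm{Risk}(\mathcal K_n)\ge p^{1/4}n^{-o(1)}$. The pairwise screen achieves $Cp^{1/4}\log n$, and the exhaustive screen achieves $C\{1+(p^2/n)^{1/4}\}\log n$.*

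*(ii) Let $\gamma\le2/3$. A polynomial-time Wald-type procedure satisfying Equation (4) and $\alpha_n(\mathcal K_n)\to\alpha_0$ exists if $\kappa>1/2+\gamma/4$. None exists if $\kappa<1/2+\gamma/4$. With unrestricted computation, one exists whenever $\kappa>\max(1/2,\gamma)$.*

Part (i) exhibits a polynomial gap for every $\gamma\in(0,1)$. For $\gamma\le1/2$, part (ii) says that polynomial-time procedures tolerate about $\sqrt n/p^{1/4}$ outliers and no more. This lies strictly between the $\sqrt{n/p}$ predicted by Equation (3) and the nearly $\sqrt n$ attainable by exhaustive search. For $\gamma>2/3$, our necessary and sufficient conditions for a stable level do not meet.

## 4. Empirical Sensitivity of Gaussian Mean Estimators

Let $\mathbf Z$ be a sample of size $n$ from $N(\mu,I_p)$. Following [13], define the empirical sensitivity of an estimator $\hat\mu$ by

$$S_\eta(\mathbf Z)=\sup\big\{\|\hat\mu(\mathbf Z')-\hat\mu(\mathbf Z)\|:\ \mathbf Z'\text{ differs from }\mathbf Z\text{ in at most }\eta n\text{ points}\big\}.$$

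A randomized estimator uses the same seed on both samples.

**Theorem 4.** *Assume Conjecture BPC. Let $p=\lceil n^\gamma\rceil$ and $\eta=\epsilon n^{-\kappa}$, where $\gamma,\kappa\in(0,1)$. Let $\hat\mu$ be a polynomial-time estimator with $\sup_{\mu\in\mathbb R^p}E_\mu\|\hat\mu-\mu\|^2\le Cp/n$. For every $\delta>0$ and all large $n$,*

$$\sup_\mu E_\mu\min\{S_\eta(\mathbf Z),n\}\ \ge\ n^{-\delta}\min\big\{\eta\,p^{1/4},\ \sqrt\eta\,(p/n)^{1/4}\big\}. \tag{6}$$

The bound also applies to the mean and the root mean square of $S_\eta$ and, up to a constant, to its $(1-n^{-3})$-quantile. It exceeds the unrestricted rate $\eta+\sqrt{\eta p/n}$ by a power of $n$ when $(1-\gamma)/2<\kappa<1-\gamma/2$. For $\kappa\le1/2$, it matches the term $\sqrt\eta\,(p/n)^{1/4}$ in the polynomial-time rate of [12,13] up to the factor $n^{-\delta}$.

## Appendix A. Conditions and Proofs of Main Results

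**Condition A.**

- **A1.** $\|\beta\|\le1$. For a fixed $C_0\ge2$ and all unit vectors $v$, $E\exp\{(v^TX)^2/C_0^2\}\le2$ and $E(v^TX)^2\ge1/C_0$.
- **A2.** $f_t(y)=\exp\{y\vartheta(t)-B(\vartheta(t))\}$ is a nondegenerate exponential family. The function $\vartheta$ is twice continuously differentiable near $0$, $\vartheta'(0)\ne0$, and $\vartheta(0)$ is an interior natural parameter.
- **A3.** For some $y_0$, the function $\pi(t)=P(Y>y_0\mid X^T\beta=t)$ has bounded derivatives of every order, and $\pi'>0$.

The uniform law on $\{-1,1\}^p$ satisfies A1. The four models named in Section 2 satisfy A2, and satisfy A3 with $y_0=0$.

Besides standard sub-Gaussian concentration and net arguments [20], we use three published inequalities. In the first two, $g$ is a polynomial of degree at most $d$ in independent standard normal variables.

- **(I1)** [21] If $g\ne0$, then $P\{|g|\le t(Eg^2)^{1/2}\}\le Cd\,t^{1/d}$ for all $t>0$.
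- **(I2)** [22] For $s\ge1$, $(E|g|^s)^{1/s}\le C_{s,d}E|g|$.
- **(I3)** [23] Let $S=\sum_iS_i$ be a sum of independent centered random matrices with at most $n$ rows and columns. Let $v=\max(\|ESS^T\|,\|ES^TS\|)$. Then
$$(E\|S\|^2)^{1/2}\le C\sqrt{v\log n}+C\log n\,\big(E\max_i\|S_i\|^2\big)^{1/2}.$$

**Notations.** Fix a small $\iota$ with $0<\iota<\min(\gamma,1-\kappa)/20$. Put

$$\rho=n^{-\iota},\quad d=\lceil7/\iota\rceil,\quad\Theta=\{0,1/d,\dots,1\},\quad \ell=\lceil\rho\sqrt p\,\rceil,\quad R=\rho\sqrt\ell/\log n.$$

For large $n$, we have $p^{1/4}n^{-2\iota}\le R\le p^{1/4}n^{-\iota}$. By Lagrange interpolation, every vector-valued polynomial $\psi$ of degree at most $d$ satisfies

$$\|\psi'(0)\|\le C_d\max_{\theta\in\Theta}\|\psi(\theta)\|. \tag{A1}$$

Let $G$ be an $n\times p$ matrix of independent standard normal entries. Let $T$ be a statistic of such a matrix, with values in a Euclidean space of polynomial dimension and norm at most $n$. Matrix values of $T$ are measured in the Frobenius norm. Define

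$$F(M)=E\,T(M+G)=\sum_{j\ge0}F_j(M),\qquad\mathrm{Rem}(M)=\Big\|F(M)-\sum_{j\le d}F_j(M)\Big\|,$$

where $F_j$ is homogeneous of degree $j$.

Let $\bar T$ be the average of $T$ over its random seed, and let $\bar T_j$ be its Hermite component of degree $j$. The Hermite polynomials satisfy $E\,\mathrm{He}_j(t+Z)=t^j$ for standard normal $Z$. Hence

$$F_j(M)=E\,\bar T_j(M+G),\qquad\|F_j(M)\|\le n\|M\|_F^j. \tag{A2}$$

**Lemma A1** (a Taylor remainder gives a test). *Suppose $T$ runs in polynomial time. There is a polynomial-time test that rejects $G$ with probability $O(n^{-4})$ and rejects $M/\rho+G$ with probability $1-o(1)$. The latter holds uniformly over all $M$ with $\|M\|_F\le n$ and $\mathrm{Rem}(M)\ge n^{-2}$.*

**Proof.** Define $U_\rho g(\mathbf z)=E\,g(\rho\mathbf z+\sqrt{1-\rho^2}\,G')$, where $G'$ is an independent copy of $G$. This operator multiplies the Hermite component of degree $j$ by $\rho^j$. Put

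$$\bar T_{>d}=\bar T-\sum_{j\le d}\bar T_j,\qquad \Xi=U_\rho\bar T_{>d}.$$

First, $\Xi$ can be approximated in polynomial time. Indeed, $\Xi(\mathbf z)=U_\rho\bar T(\mathbf z)-\sum_{j\le d}\rho^j\bar T_j(\mathbf z)$. The first term is the mean of a bounded variable that can be simulated. The second involves at most $(np+1)^d$ orthonormal Hermite coefficients. Each is the mean of a variable that can be simulated and has second moment at most $n^2$. By Chebyshev's inequality, polynomially many simulations give $\hat\Xi$ with $\|\hat\Xi-\Xi(\mathbf z)\|\le n^{-5}$, with probability at least $1-n^{-4}$, whenever $\|\mathbf z\|_F\le n^3$. Both inputs in the lemma satisfy this norm bound except with negligible probability. The test rejects when $\|\hat\Xi\|>n^{-4}$.

For the input $G$, we have $E\|\Xi(G)\|^2\le n^2\rho^{2d}\le n^{-12}$. This gives the first claim.

For the other input,

$$\Xi(M/\rho+G)=U_\rho\big[\bar T_{>d}(M+\cdot)\big](G).$$

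The function $\bar T_{>d}(M+\cdot)$ differs from the bounded function $\bar T(M+\cdot)$ by a polynomial of degree at most $d$. The two functions therefore have the same Hermite components above degree $d$. It follows that

$$\Xi(M/\rho+G)=g(G)+g_1(G),\qquad \deg g\le d,\qquad E\|g_1(G)\|^2\le n^{-12}.$$

By Equation (A2), $Eg(G)=F(M)-\sum_{j\le d}F_j(M)$, which has norm at least $n^{-2}$. The component of $g$ along this vector thus has root mean square at least $n^{-2}$. By (I1), $\|g(G)\|\ge n^{-3}$ with probability at least $1-Cd\,n^{-1/d}$. The second claim follows. $\square$

**Lemma A2** (from bicliques to Gaussian matrices). *Let $A$ be an $n\times n$ matrix with $\|A\|\le1$. There is a polynomial-time randomized map with the following properties, up to negligible total variation. It sends a uniform sign matrix to $G$. It sends a matrix with a planted biclique to $M/\rho+G$, where*

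$$M=R\,(A\zeta)\,a^T.$$

*Here $\zeta$ is the indicator of the planted rows, and $a$ is the normalized indicator of the $\ell$ planted columns.*

**Proof.** Let $\phi$ be the standard normal density. Let $\phi_+$ be the density of $N(1/\log n,1)$ conditioned to be at most $(\log n)/2$. The conditioning removes negligible mass, and $\phi_+\le\{e^{1/2}+o(1)\}\phi\le2\phi$.

Replace each entry $+1$ by a draw from $\phi_+$, and each entry $-1$ by a draw from $2\phi-\phi_+$. Both laws can be sampled by rejection from $\phi$, with acceptance probability $1/2$. A uniform sign becomes a standard normal variable. The resulting matrix $\mathbf Z$ is therefore $G$ in the first case and $(R/\rho)\zeta a^T+G$ in the second. Output $A\mathbf Z+(I-AA^T)^{1/2}G'$. $\square$

We now define the contamination used in Theorems 1 and 2. Put $\eta_*=n^{-\kappa-\iota}$. For a unit vector $a$ and $\theta\in[0,1]$, let

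$$N_{a,\theta}=(1-\eta_*)\,N(-\theta\eta_*Ra,\,I_p)+\eta_*\,N\big(\theta(1-\eta_*)Ra,\,I_p\big). \tag{A3}$$

This mixture has mean zero, although its main component does not. A sample from it has the form $\theta M_{\zeta,a}+G$, where

$$M_{\zeta,a}=R(\zeta-\eta_*\mathbf 1)a^T$$

and $\zeta$ has independent Bernoulli$(\eta_*)$ entries.

To *symmetrize* a scalar, vector or matrix statistic, draw a uniform permutation matrix $\Pi$ and a Haar orthogonal matrix $O$. Evaluate the statistic at $\Pi\mathbf ZO^T$, and rotate the result back. The output is $T$, $O^TT$ or $O^TTO$, respectively. For a symmetrized statistic, $\mathrm{Rem}(M)$ is unchanged by permuting the rows of $M$ or by applying a common orthogonal map to them.

**Lemma A3** (expectations are polynomial in the displacement). *Assume Conjecture BPC and $\kappa\ge1/2$. Let $T$ be a symmetrized polynomial-time statistic with norm at most $n$. For all large $n$, all unit vectors $a$ and all $\theta\in\Theta$,*

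$$\Big\|E_{N_{a,\theta}}T-\sum_{j\le d}\theta^jE_\zeta F_j(M_{\zeta,a})\Big\|\le2n^{-2}. \tag{A4}$$

**Proof.** By symmetry, $\mathrm{Rem}(\theta M_{\zeta,a})$ depends only on $\theta$ and $k=\mathbf 1^T\zeta$. We claim that, for large $n$, it is below $n^{-2}$ for all $\theta\in\Theta$ and all $k\in[n\eta_*/2,\,2n\eta_*]$.

Suppose that this fails for $(k_n,\theta_n)$ along a subsequence. For each pair $(k,\theta)$ in the stated range, put

$$A_{k,\theta}=\theta\{I-(\eta_*/k)\mathbf 1\mathbf 1^T\}.$$

Its eigenvalues are $\theta$ and $\theta(1-n\eta_*/k)$, so $\|A_{k,\theta}\|\le1$. Also, $A_{k,\theta}\zeta=\theta(\zeta-\eta_*\mathbf 1)$ when $\mathbf 1^T\zeta=k$.

Given a sign matrix, apply Lemma A2 with each $A_{k,\theta}$, and run the test of Lemma A1 on each output. Reject if any of these $O(n)$ tests rejects. A uniform matrix is rejected with probability $O(n^{-3})$. A planted biclique of sizes $(k_n,\ell)$ is rejected with probability tending to one along the subsequence. Since $k_n\le2n^{1/2-\iota}$ and $\ell\le2p^{1/2}n^{-\iota}$, this contradicts Conjecture BPC.

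Now average over $\zeta$. The excluded values of $k$ have probability at most $2e^{-cn\eta_*}$, which is negligible. By Equation (A2), the remainder is always polynomially bounded. This proves Equation (A4). $\square$

Put

$$\lambda=R^2/\sqrt p\le n^{-2\iota},\qquad D_n=n\eta_*^2R^2.$$

Thus $D_n/n$ is the squared length of the mean of the main component of $N_{a,1}$.

**Lemma A4** (correlation with the hidden direction). *Assume Conjecture BPC and $\kappa\ge1/2$. Let $a$ be uniform on the unit sphere. Given $a$, let $\mathbf Z$ be a sample from $N_{a,1}$.*

*(i) For every event $\mathcal E$ decidable in randomized polynomial time, $P(\mathbf Z\in\mathcal E)-P(G\in\mathcal E)\to0$.*

*(ii) For every polynomial-time positive semidefinite matrix $\Gamma(\mathbf Z)$ with trace at most one, and all large $n$,*

$$E(p\,a^T\Gamma a)\le2+C\lambda D_n.$$

**Proof.** Since $a$ is uniform, symmetrizing the indicator of $\mathcal E$ or the matrix $\Gamma$ does not change the quantities in the lemma. Lemma A3 therefore applies. At $\theta=1$, the sum in Equation (A4) equals $E\{T(G)\Lambda_a(G)\}$, where $\Lambda_a$ is the part of Hermite degree at most $d$ of the likelihood ratio

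$$\prod_{i=1}^n\Big\{1+\sum_{j\ge2}\frac{\nu_j}{j!}\mathrm{He}_j(a^TG_i)\Big\},\qquad \nu_j=R^jE(\zeta_1-\eta_*)^j.$$

Here $G_i$ is the $i$th row of $G$, and $|\nu_j|\le\eta_*R^j$. There is no term with $j=1$ because the mixture is centered.

Write $\Lambda_a=1+S_a+S_a'$. The sum $S_a=\sum_i\Delta(a^TG_i)$ collects the terms involving one row, and $S_a'$ collects those involving at least two rows. Put $e_n=n\eta_*^2\le1$.

Let $a'$ be an independent copy of $a$, and let $\omega=a^Ta'$. We have $E\{\mathrm{He}_j(a^TG_i)\mathrm{He}_l(a'^TG_i)\}=j!\,\omega^jI(j=l)$. Consequently,

$$|E_G(S_aS_{a'})|\le e_n\sum_{j=2}^d|R^2\omega|^j,\qquad|E_G(S_a'S_{a'}')|\le Ce_n^2\sum_{j=4}^d|R^2\omega|^j. \tag{A5}$$

Moreover, $R^2\omega=\lambda\sqrt p\,\omega$, and every moment of $\sqrt p\,\omega$ is bounded. Equation (A5) gives $E_G(E_a\Lambda_a-1)^2\le C\lambda^2\to0$. Part (i) follows from the Cauchy–Schwarz inequality.

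For part (ii), note that $|\operatorname{tr}(\Gamma A)|\le\|A\|$ for every symmetric $A$. Since $E_a(p\,aa^T)=I_p$, Lemma A3 yields

$$E(p\,a^T\Gamma a)\le1+E_G\big\|E_a(p\,aa^TS_a)\big\|+E_G\big\|E_a(p\,aa^TS_a')\big\|_F+2pn^{-2}. \tag{A6}$$

By Equation (A5),

$$E_G\big\|E_a(p\,aa^TS_a')\big\|_F^2=E_{a,a'}\big\{p^2\omega^2E_G(S_a'S_{a'}')\big\}\le Cp\,e_n^2\lambda^4=C\lambda^2D_n^2.$$

For the remaining term, write

$$E_a(p\,aa^TS_a)=\sum_{i=1}^n\varphi(G_i),\qquad\varphi(z)=E_a\{p\,aa^T\Delta(a^Tz)\}.$$

The summands are independent, symmetric and centered. Equation (A5) gives $nE\|\varphi(G_1)\|_F^2\le Cp\lambda^2$.

Since $\varphi(Oz)=O\varphi(z)O^T$ for every orthogonal $O$, the matrix $E\varphi(G_1)^2$ is a multiple of $I_p$. Hence $\|nE\varphi(G_1)^2\|\le C\lambda^2$. Next, apply (I2) to the polynomial $\|\varphi\|_F^2$ with $s=1/(1-\gamma)$. This gives

$$E\max_i\|\varphi(G_i)\|_F^2\le\big(nE\|\varphi(G_1)\|_F^{2s}\big)^{1/s}\le Cn^{1-\gamma}\,p\lambda^2/n\le C\lambda^2.$$

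By (I3), the second term on the right of Equation (A6) is at most $C\lambda\log n=o(1)$. This proves part (ii). $\square$

**Lemma A5** (from the location model to the GLM). *Assume Condition A2, and put $c_n=\sqrt{2/\pi}/L$. There is a polynomial-time randomized map from $z\in\mathbb R^p$ to an observation $(x,y)$ with the following properties. It sends $N(0,I_p)$ to $P_0$. It sends $N_{a,\theta}$ to within negligible total variation of a law $K$ such that*

$$(\beta,K)\in\mathcal K_n^\pm,\qquad\beta=-c_n\theta\eta_*Ra.$$

*This holds uniformly in $a$ and $\theta\in[0,1]$.*

**Proof.** Let $s(y)=\vartheta'(0)\{y-B'(\vartheta(0))\}$ be the score at $t=0$. Let $\tilde s(y)$ be the truncation of $s(y)/L$ to $[-1,1]$. Draw $y$ from $f_0$, draw a sign $\sigma$ with $E(\sigma\mid y)=\tilde s(y)$, and put $x=\sigma\operatorname{sign}(z)$. If $z\sim N(0,I_p)$, the output has law $P_0$.

Now let $z\sim N(\mu,I_p)$ with $\mu=-\theta\eta_*Ra$. For large $n$,

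$$\|\mu\|^2\le\eta_*^2\sqrt p\le\eta_n\sqrt{p/n},$$

so $L^2\|\mu\|^2=o(\eta_n)$. With respect to $P_0$, the output has density

$$\frac{1+\tilde s(y)}2\prod_j(1+v_jx_j)+\frac{1-\tilde s(y)}2\prod_j(1-v_jx_j),$$

where $v_j=E\operatorname{sign}(z_j)=\sqrt{2/\pi}\,\mu_j+O(|\mu_j|^3)$.

Consider the set $\mathcal G=\{|s(y)|\le L,\ |\mu^Tx|\le L\|\mu\|\}$. On this set,

$$\prod_j(1\pm v_jx_j)=1\pm\sqrt{2/\pi}\,\mu^Tx+O(L^2\|\mu\|^2).$$

The output density is therefore $1+s(y)x^T\beta+O(L^2\|\mu\|^2)$ on $\mathcal G$, with $\beta=c_n\mu$. Condition A2 gives $\log\{f_t(y)/f_0(y)\}=ts(y)+O\{t^2(1+|y|)\}$ for small $t$. Hence $dP_\beta/dP_0$ has the same expansion on $\mathcal G$.

Since $\eta_*=o(\eta_n)$, the image $\tilde K$ of $N_{a,\theta}$ satisfies $\tilde K\ge(1-\eta_n)P_\beta$ on $\mathcal G$ for large $n$. Also, $P_\beta(\mathcal G^c)$ is negligible. This follows from Hoeffding's inequality and the uniformly exponential tails of $f_t$ for small $t$.

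Let $J$ be the normalization of the nonnegative measure $\tilde K-(1-\eta_n)I_{\mathcal G}P_\beta$. Its covariates lie in $\{-1,1\}^p$. The law $K=(1-\eta_n)P_\beta+\eta_nJ$ is within total variation $P_\beta(\mathcal G^c)$ of $\tilde K$. $\square$

For the upper bounds, generate each fold from an uncontaminated sample by replacing each point with probability $\eta_n$. Let $\mathbb E_N$ denote the average over that uncontaminated sample.

**Lemma A6** (screening). *Assume Condition A1. For either screen, except with negligible probability, the following hold simultaneously for all functions $h$ with $|h|\le2$:*

$$\|\hat E[Xh]-\mathbb E_N[Xh]\|\le Cb_n,\qquad\|\hat E[XX^Th]-\mathbb E_N[XX^Th]\|\le CLr^2.$$

**Proof.** Except with negligible probability, at most $m$ points are replaced and the uncontaminated sample satisfies

$$\|X_i\|^2\le Cp,\qquad|X_i^TX_j|\le L\sqrt p\ \ (i\ne j),\qquad\max_{|U|\le2m}\|X_U\|^2\le C(p+m\log n).$$

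The first and third bounds follow from $E\exp(\|X_Uv\|^2/C_0^2)\le2^{|U|}$, by a union bound over $U$ and a net of unit vectors $v$. The second follows by conditioning on $X_j$.

Each deletion made by the pairwise screen then removes at least one outlier and at most one uncontaminated point. For the exhaustive screen, the unreplaced points form an admissible subset. So either screen deletes at most $m$ uncontaminated points. The two sums thus differ by at most $m$ retained outliers and at most $2m$ missing uncontaminated points.

Each of these two sets satisfies $\|X_U\|^2\le B_n$. For the exhaustive screen, $B_n=L(p+m)$. For the pairwise screen, Gershgorin's theorem applied to $X_UX_U^T$ gives $B_n=L(p+2m\sqrt p)$. The two differences in the lemma are at most $C\sqrt{mB_n}/n$ and $CB_n/n$, respectively. Since $m\le Cn\eta_n\le C\sqrt n$, the stated bounds follow. $\square$

**Proof of Theorem 1.** Take $\iota<\delta/4$. Apply the map of Lemma A5 to each row of a matrix, and then apply $\hat\beta$. Let $T$ be the symmetrization of this statistic. Rotating a sample from $N_{a,\theta}$ by $O$ gives a sample from $N_{Oa,\theta}$. Lemma A5 therefore implies

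$$\|E_{N_{a,\theta}}T+c_n\theta\eta_*Ra\|\le\mathrm{Bias}(\mathcal K_n^\pm)+n^{-2}.$$

Fix $a$, and define the polynomial

$$\psi(\theta)=\sum_{j\le d}\theta^jE_\zeta F_j(M_{\zeta,a})+c_n\theta\eta_*Ra.$$

By Lemma A3, $\|\psi(\theta)\|\le\mathrm{Bias}(\mathcal K_n^\pm)+3n^{-2}$ for $\theta\in\Theta$. The map $F_1$ is linear and $E_\zeta M_{\zeta,a}=0$. Hence $\psi'(0)=c_n\eta_*Ra$, and Equation (A1) gives

$$c_n\eta_*R\le C_d\{\mathrm{Bias}(\mathcal K_n^\pm)+3n^{-2}\}.$$

The left side is at least $cL^{-1}n^{-3\iota}\eta_np^{1/4}$, which is much larger than $n^{-2}$. The theorem follows. $\square$

**Proof of Theorem 2.** Take $4\iota\le1/2+\gamma/4-\kappa$. Then $D_n\ge n^{2\iota}$. Compose the procedure with the map of Lemma A5, and define

$$\mathcal E=\{n\|\hat\beta\|^2+\operatorname{tr}\hat V\le Lp\},\qquad\Gamma=\frac{n\hat\beta\hat\beta^T+\hat V}{Lp}\,I_{\mathcal E}.$$

Let $a$ be uniform on the unit sphere, and let the input be a sample from $N_{a,1}$. Equation (4) and Lemma A4(i) give $P(\mathcal E)\to1$. By Lemma A4(ii) and Markov's inequality,

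$$n(a^T\hat\beta)^2+a^T\hat Va=O_P\{L(1+\lambda D_n)\}=o_P(D_n/L^2).$$

The true parameter in Lemma A5 is $\beta=-c_n\eta_*Ra$, so

$$n(a^T\beta)^2=\frac{2D_n}{\pi L^2}.$$

Thus $W_n\to\infty$ in probability for the true hypothesis $g_0=a^T\beta$. The rejection probability, averaged over $a$, tends to one. Hence it tends to one along some deterministic sequence $a_n$. By Lemma A5, replacing the law of the transformed sample by $K^{\otimes n}$, with $(\beta,K)\in\mathcal K_n^\pm$, changes this probability negligibly. $\square$

**Proof of Theorem 3.** The running time and the bound $\|\hat\beta\|\le2$ follow from the construction. All estimates below are uniform over $\mathcal K_n$. Note that $b_n\le CLr^2=o(r)$, and that $r^q\le1/n$ for large $n$.

*The pilot estimates.* Let $\Psi(b)=E[X\{\pi(X^Tb)-Y^*\}]$. Condition A1 and the Cauchy–Schwarz inequality give

$$E\{(v^TX)^2I_{\mathcal A}\}\ge\|v\|^2/(2C_0)$$

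for every event $\mathcal A$ of probability at least $1-c$. Take $\mathcal A=\{|X^Tb|\le C,\ |X^T\beta|\le C\}$ with $C$ large. Since $\pi'$ is bounded below on compact sets,

$$(b-\beta)^T\Psi(b)\ge c\|b-\beta\|^2\quad\text{for all }\|b\|\le1.$$

The same argument shows that

$$H=E[\pi'(X^T\beta)XX^T],\qquad\Omega=E[\pi(X^T\beta)\{1-\pi(X^T\beta)\}XX^T]$$

have eigenvalues in $[c,C]$.

Sub-Gaussian concentration on an $n^{-2}$-net of the unit ball, together with Lemma A6, gives $\sup_{\|b\|\le1}\|\hat\Psi(b)-\Psi(b)\|\le CLr^2$, except with negligible probability. Put $e=\beta-b_0$. Step 1 then gives $c\|e\|^2\le CLr^2\|e\|+1/n$. Applying covariance concentration and Lemma A6 to the second fold, we obtain, except with negligible probability,

$$\|e\|+\|\hat H-H\|+\|\hat\Omega-\Omega\|\le CLr^2. \tag{A7}$$

We condition on the first two folds and assume Equation (A7).

*One correction.* Define the multilinear maps

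$$\mathcal M_l(v_1,\dots,v_l)=\frac1{l!}E\Big[X\,\pi^{(l)}(X^Tb_0)\prod_{i=1}^lX^Tv_i\Big],\qquad1\le l\le q.$$

Their norms are bounded, and $\|I-\hat H^{-1}\mathcal M_1\|\le CLr^2\le r$.

The corrections $\xi_1,\dots,\xi_q$ are independent and have norm at most $r$. Given them, the truncation in Equation (5) is active with probability at most $Ce^{-c/r^2}$. Taylor's theorem therefore gives

$$E[Xh]=\sum_{l=1}^q\{\mathcal M_l(e,\dots,e)-\mathcal M_l(\xi_1,\dots,\xi_l)\}+O(1/n).$$

By Lemma A6, before its possible replacement by zero, the new correction satisfies

$$\begin{aligned}\xi-e={}&(I-\hat H^{-1}\mathcal M_1)(\xi_1-e)+\hat H^{-1}\sum_{l=2}^q\{\mathcal M_l(e,\dots,e)-\mathcal M_l(\xi_1,\dots,\xi_l)\}\\&+\hat H^{-1}(\mathbb E_N-E)[Xh]+O(b_n+1/n),\end{aligned} \tag{A8}$$

except with negligible probability. The right side has norm $O(Lr^2)=o(r)$, again except with negligible probability. So replacement by zero also has negligible probability. These exceptional events can be ignored in mean square, because the reported correction is bounded and the other terms have bounded fourth moments.

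For a random vector $U$, write $\|U\|_w=\sup_{\|a\|=1}\{E(a^TU)^2\}^{1/2}$. Let $w_j$ be the value of $\|\xi-e\|_w$ at depth $j$. Use the telescoping identity

$$\mathcal M_l(\xi_1,\dots,\xi_l)-\mathcal M_l(e,\dots,e)=\sum_{i=1}^l\mathcal M_l(\xi_1,\dots,\xi_{i-1},\xi_i-e,e,\dots,e).$$

After multiplication by $a^T\hat H^{-1}$, the $i$th summand has the form $v^T(\xi_i-e)$. Here $v$ is independent of $\xi_i$, and $\|v\|\le Cr^{l-1}$. Hence the first line on the right of Equation (A8) has $\|\cdot\|_w$-norm at most $Crw_j$.

Put $h^*=Y^*-\pi(X^T\beta)$. Then $E[Xh^*]=0$, and $\{E(h-h^*)^4\}^{1/4}\le Cr$ given $\xi_1,\dots,\xi_q$. Combining these facts with Equations (A7) and (A8), we obtain

$$\big\|\xi-e-H^{-1}\mathbb E_N[Xh^*]\big\|_w\le C(rw_j+rn^{-1/2}+b_n). \tag{A9}$$

*Conclusion.* Equation (A9) implies $w_{j+1}\le C(rw_j+n^{-1/2}+b_n)$. Since $w_0\le r$ and $r^q\le1/n$, we have $w_q\le C(n^{-1/2}+b_n)$. Apply Equation (A9) once more and remove the conditioning. This gives

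$$\big\|\hat\beta-\beta-H^{-1}\mathbb E_N[Xh^*]\big\|_w\le C(rn^{-1/2}+b_n),$$

where $\mathbb E_N$ refers to the last fold. Part (i) follows.

If $\sqrt n\,b_n\to0$, the right side is $o(n^{-1/2})$. The variable $a^TH^{-1}Xh^*$ has variance $a^TH^{-1}\Omega H^{-1}a\in[c,C]$ and a bounded third moment. Part (ii) now follows from the Berry–Esseen theorem and Equation (A7), with $V=(n/N)H^{-1}\Omega H^{-1}$. $\square$

**Proof of Corollary 1.** Part (i) follows from Theorems 1 and 3(i), since $(p^2/n)^{1/4}\le p^{1/4}$.

For the pairwise screen, $\sqrt n\,b_n\to0$ when $\kappa>\max(\gamma,1/2+\gamma/4)$. This maximum equals $1/2+\gamma/4$ for $\gamma\le2/3$. For the exhaustive screen, $\kappa>\max(\gamma,1/2)$ suffices. In both cases, Theorem 3(i) and Equation (A7) imply Equation (4). Part (ii) follows from Theorems 2 and 3(ii). $\square$

**Proof of Theorem 4.** Take $\iota<\delta/4$. Denote the left side of Equation (6) by $\bar S_n$. Suppose that Equation (6) fails along a subsequence. Put

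$$k=\lfloor n^{-\iota}\min(\eta n,\sqrt n)\rfloor,\qquad t=\lfloor\eta n/k\rfloor,\qquad\tau=\frac{Rk\sqrt t}{nL}.$$

Since $\eta n/2\le kt\le\eta n$, for large $n$ we have

$$n^{-3\iota}\min\{\eta p^{1/4},\sqrt\eta\,(p/n)^{1/4}\}\le\tau\le1.$$

In particular, $n\tau\to\infty$, and $\bar S_n=o(\tau)$ along the subsequence.

*Spreading the planted rows.* Draw independent uniform permutation matrices $\Pi_1,\dots,\Pi_t$, and put

$$A=\frac1{L\sqrt t}\sum_{j=1}^t\Big(\Pi_j-\frac{\mathbf 1\mathbf 1^T}n\Big).$$

By (I3), $\|A\|\le1$ with probability tending to one. Let $\zeta$ indicate any $k$ rows, let $a$ be any unit vector, and put $M=R(A\zeta)a^T$. The rows of $M$ sum to zero. All but at most $kt\le\eta n$ of them equal $-\tau a^T$.

*The statistic.* Draw $w\sim N(0,I_p)$ and a uniform permutation matrix $\Pi$. Let $T(\mathbf Z)$ be the projection of

$$\hat\mu(\Pi\mathbf Z+\mathbf 1w^T)-w$$

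onto the ball of radius $n/2$. Write $b(\mu)=E_\mu\hat\mu-\mu$, so that $\|b(\mu)\|\le C\sqrt{p/n}$.

For $\|\mu\|\le1$, the statistic before projection has a bounded second moment on the input $\mathbf 1\mu^T+G$. Hence

$$F(\mathbf 1\mu^T)=\mu+Eb(\mu+w)+O(1/n).$$

The laws of $\mu+w$ and $w$ are within total variation $\|\mu\|$. It follows that

$$\|F(\mathbf 1\mu^T)-F(0)-\mu\|\le C\|\mu\|\sqrt{p/n}+C/n.$$

Take $\mu=-\theta\tau a$ with $\theta\in\Theta$. The matrices $\theta M+G$ and $\mathbf 1\mu^T+G$ differ in at most $\eta n$ rows, and projection is a contraction. Thus $\|F(\theta M)-F(\mathbf 1\mu^T)\|\le\bar S_n$. Along the subsequence, therefore,

$$\max_{\theta\in\Theta}\|F(\theta M)-F(0)+\theta\tau a\|=o(\tau), \tag{A10}$$

uniformly in $A$, $\zeta$ and $a$.

*The contradiction.* The map $F_1$ is linear and invariant under row permutations. Since the rows of $M$ sum to zero, $F_1(M)=0$. The polynomial

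$$\psi(\theta)=\sum_{j=1}^d\theta^jF_j(M)+\theta\tau a$$

therefore has $\|\psi'(0)\|=\tau$. By Equations (A1) and (A10), for all large $n$ in the subsequence, some $\theta\in\Theta$ satisfies $\mathrm{Rem}(\theta M)\ge c\tau\ge n^{-2}$.

Given a sign matrix, draw $A$, and accept if $\|A\|>1$. Otherwise, apply Lemma A2 with $\theta A$ for each $\theta\in\Theta$, and reject if the test of Lemma A1 rejects any of the outputs. For the biclique problem with sizes $(k,\ell)$, both error probabilities tend to zero along the subsequence. Since $k\le n^{1/2-\iota}$ and $\ell\le2p^{1/2}n^{-\iota}$, this contradicts Conjecture BPC. $\square$

## Appendix B. List of Notations and Symbols

- $a$: unit vector defining a contrast
- $b_n$: contamination error in Theorem 3
- $D_n$: squared standardized shift $n\eta_*^2R^2$
- $F$, $F_j$, $\mathrm{Rem}$: mean of a statistic under a Gaussian shift, its Taylor terms and its remainder
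- $G$: standard Gaussian $n\times p$ matrix
- $\mathcal K_n$, $\mathcal K_n^\pm$: contaminated models in Equation (1), and those with sign covariates
- $L$: $(\log n)^2$
- $N_{a,\theta}$: centered Gaussian mixture in Equation (A3)
- $R$: displacement of the outliers, close to $p^{1/4}$
- $W_n$: Wald-type statistic in Equation (2)
- $\alpha_n$, $\alpha_0$: worst-case level and nominal level
- $\gamma$, $\kappa$: exponents of the dimension and of the contamination fraction
- $\zeta$: indicator of the planted or contaminated rows
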